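# Edge-Induced Vertex-Cuts and a polylog(OPT)-Approximation of Fractional Hypertree-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a polynomial-size relaxation for the fractional variant of edge-induced vertex-cuts and use it to approximate fractional hypertree-width within a ratio that depends only on the optimum. For every hypergraph with $n$ vertices and fractional hypertree-width at most $\omega$, where $\omega\ge2$, a randomized algorithm computes in expected polynomial time a decomposition of fractional width $O(\omega\log^{5/2}\omega)$. Earlier algorithms for unrestricted hypergraphs either lose a factor $\log n$ or have $\omega$ in the exponent of their runtime. We also obtain hypertree decompositions of width $O(\omega\log^{5/2}\omega\cdot\log n)$ in expected polynomial time.

## 1 Introduction

A hypertree decomposition [8] splits a hypergraph along sets of vertices, but it pays for the edges that cover these vertices. Samer and Szeider [18] isolated this kind of separator under the name *edge-induced vertex-cut*. They proved that finding a minimum one is NP-hard and W[2]-hard, and they asked for efficient approximation algorithms that could be used to construct decompositions.

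For integral covers, set cover limits what such algorithms can achieve. Generalized hypertree-width is NP-hard to approximate within $c\log n$ for some $c>0$ (see [7]). Under the Exponential Time Hypothesis, not even a fixed-parameter algorithm achieves a ratio that depends only on the optimum (see [13]).

This obstacle disappears if edges may be taken fractionally, which leads to the more general *fractional hypertree-width* of Grohe and Marx [9]. Let $\omega\ge2$ bound this width. Marx [15] found decompositions of width $O(\omega^3)$, in a runtime whose exponent grows with $\omega$. Korchemna, Lokshtanov, Saurabh, Surianarayanan, and Xue [13] improved his result and also gave the first polynomial-time approximation. It loses a factor $\log n$, which is the integrality gap of their linear program for cuts. Fixed-parameter approximations are known for bounded rank [16,12] and bounded edge intersections [14]. For unrestricted hypergraphs, to our knowledge, no algorithm was known to achieve width $g(\omega)$ in time $f(\omega)\|H\|^{O(1)}$, for any functions $f$ and $g$.

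We show that randomized polynomial time suffices and that $g$ can be almost linear (Theorem 5). As Table 1 shows, our bound is also asymptotically stronger than the previous polynomial-time bound when $\omega$ is large.

| Algorithm | Runtime | Fractional width |
|---|---|---|
| Marx [15] | $\Vert H\Vert^{O(\omega^3)}$ | $O(\omega^3)$ |
| Korchemna et al. [13] | $n^{\omega}\Vert H\Vert^{O(1)}$ | $O(\omega\log^2\omega)$ |
| Korchemna et al. [13] | $\Vert H\Vert^{O(1)}$ | $O(\omega\log\omega\log n)$ |
| Theorem 5 | expected $\Vert H\Vert^{O(1)}$ | $O(\omega\sqrt{\log\omega}\,\min\{\log^2\omega,\log n\})$ |

**Table 1.** Approximating fractional hypertree-width

Some growth of the ratio is to be expected. On graphs, fractional hypertree-width is within a constant factor of treewidth. For treewidth, every constant ratio is NP-hard [4], and the best known ratio is $O(\sqrt{\log\mathrm{OPT}})$ [6].

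Like the second algorithm in Table 1, ours repeatedly improves a given decomposition. A cut of cost $k$ lies in $O(k)$ of its bags (see [5,13]), and [13] enumerates these bags. We replace the enumeration by two new steps. First, a linear program chooses the bags in $O(\log k)$ layers. Each layer follows a heavy path for only about $\log n/\log k$ nodes, which keeps the program polynomial. Second, we sparsify a solution by sampling, layer by layer, so that each part of it uses few different scales. The number of scales is what caused the factor $\log n$.

The remaining tools are known and are credited where they occur. Linear programs indexed by root-to-leaf histories in a shallow decomposition were used for sparsest cut by Gupta, Talwar, and Witmer [11]. Our sampling step is in the spirit of Maurey's empirical method.

Section 2 fixes notation, and Section 3 recalls the basic relaxation of fractional cuts. Section 4 defines the new relaxation, and Section 5 rounds it. Section 6 contains the applications, and Section 7 lists open problems.

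## 2 Preliminaries

Let $H=(V,E)$ be a hypergraph with $n=|V|\ge2$ and $\|H\|=|V|+|E|$. We assume that every vertex lies in an edge and that $H$ is connected, since components can be treated separately. Two distinct vertices are *adjacent* if some edge contains both. Paths, connected sets, and components refer to this adjacency. For $X\subseteq V$, let $E(X)$ be the set of edges meeting $X$, and let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$. A function applied to a set or a path denotes the sum of its values. Logarithms are binary.

A *fractional cover* of $x:V\to\mathbb R_{\ge0}$ is a function $y:E\to\mathbb R_{\ge0}$ with $y(E(v))\ge x(v)$ for all $v\in V$. The minimum of $y(E)$ is denoted by $\rho^*(x)$, and we put $\rho^*(X)=\rho^*(\mathbf 1_X)$ for $X\subseteq V$. The function $\rho^*$ is monotone, subadditive, and computable by linear programming. It is additive on sets $X_i$ for which the sets $E(X_i)$ are pairwise disjoint. In particular, $X$ contains at most $\rho^*(X)$ pairwise non-adjacent vertices. The greedy algorithm covers $X$ by at most $(1+\ln n)\rho^*(X)$ edges.

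A *tree decomposition* $(T,\chi)$ is a rooted tree with *bags* $\chi(p)\subseteq V$ such that (i) every edge is contained in a bag, and (ii) the bags containing any given vertex form a subtree. We write $T_p$ for the subtree rooted at $p$, and $\chi(Z)$ for the union of the bags at a set $Z$ of nodes. The *fractional width* is $\max_p\rho^*(\chi(p))$, and its minimum over all tree decompositions is $\mathit{fhw}(H)$. Throughout, we put
$$\omega=\max\{2,\lceil \mathit{fhw}(H)\rceil\}.$$

A *generalized hypertree decomposition* also has labels $\lambda(p)\subseteq E$ with (iii) $\chi(p)\subseteq\bigcup\lambda(p)$. Its width is $\max_p|\lambda(p)|$. It is a *hypertree decomposition* if moreover (iv) $\bigcup\lambda(p)\cap\chi(T_p)\subseteq\chi(p)$. Both resulting width measures are at least $\mathit{fhw}(H)$.

The following facts are standard. Part (c) is a version of a construction of Bodlaender and Hagerup [3].

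**Lemma 1.** *Let $(T,\chi)$ have fractional width at most $w$. The following can be computed in polynomial time.*

*(a) For non-zero $y:E\to\mathbb R_{\ge0}$ and $\varepsilon>0$, a set $Z$ of fewer than $1/\varepsilon$ nodes such that $y(E(Q))\le\varepsilon y(E)$ for every connected $Q\subseteq V\setminus\chi(Z)$.*

*(b) For a set $Z'$ of nodes, a set $Z\supseteq Z'$ with $|Z|\le2|Z'|$ such that $\rho^*(N(Q)\cap\chi(Z))\le2w$ for every connected $Q\subseteq V\setminus\chi(Z)$.*

*(c) A tree decomposition of fractional width at most $4w$ and height $O(\log|V(T)|)$ in which every node has at most three children.*

*Proof.* A connected set $Q$ avoiding $\chi(Z)$ occurs in the bags of only one component $F$ of $T-Z$.

(a) Assign each edge to a node whose bag contains it. Then $E(Q)$ is assigned to nodes of $F$. Repeatedly add to $Z$ a lowest node whose remaining subtree carries weight more than $\varepsilon y(E)$, and discard this subtree.

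(b) Close $Z'$ under lowest common ancestors. Then $F$ is adjacent to at most two nodes of $Z$, and their bags contain $N(Q)\cap\chi(Z)$.

(c) Duplicate nodes so that $T$ has maximum degree at most three. The new nodes are subtrees $F$ of $T$, starting with $T$ itself. Let $\partial F$ be the set of nodes outside $F$ adjacent to $F$. If $|\partial F|\le2$, let $z_F$ be a centroid of $F$. If $|\partial F|=3$, let $z_F$ be the node where the paths between these three nodes meet. The children of $F$ are the components of $F-z_F$, and its bag is $\chi(\partial F\cup\{z_F\})$. Children have at most three boundary nodes in the first case and at most two in the second. Hence the size halves at least every second step.

Condition (i) is clear. For (ii), let $U$ be the subtree of $T$ whose bags contain a vertex $v$, and suppose that $v$ lies in the bag of $F$. If $U$ meets $\partial F$, then $v$ also lies in the bag of the parent of $F$. Otherwise $z_F\in U\subseteq F$, and only one $F$ has this property. □

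## 3 Fractional Cuts and Their Basic Relaxation

It is convenient to separate edges rather than vertices.

**Definition 1 (Fractional Edge-Induced Vertex-Cut).** *For $e,f\in E$, an $e$-$f$-path is a path whose first vertex lies in $e$ and whose last vertex lies in $f$. A set $S\subseteq V$ separates $A,B\subseteq E$ if it meets every $e$-$f$-path with $e\in A$ and $f\in B$. The cost of $S$ is $\rho^*(S)$.*

**Definition 2 (Valid Pair).** *Let $d$ be a pseudometric on $E$ and $y:E\to\mathbb R_{\ge0}$. The pair $(d,y)$ is valid on $K\subseteq V$ if $d(e,f)\le y(E(v))$ for all $v\in K$ and $e,f\in E(v)$.*

Non-negative linear combinations of pairs that are valid on $K$ are again valid on $K$.

*Example 1.* For $S\subseteq V$, let $d_S(e,f)=0$ if $e=f$ or if $e$ and $f$ meet the same component of $H-S$. Let $d_S(e,f)=1$ otherwise. Each edge meets at most one component, so $d_S$ is the pseudometric of a partition of $E$. For every fractional cover $y$ of $S$, the pair $(d_S,y)$ is valid on $V$.

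**Lemma 2.** *Let $(d,y)$ be valid on $K$. Then $d(e,f)\le\sum_{v\in P}y(E(v))$ for every $e$-$f$-path $P$ in $K$. If $K$ is connected, then $d(e,f)\le2y(E(K))$ for all $e,f\in E(K)$.*

*Proof.* The first claim follows from the triangle inequality. For the second, take a shortest $e$-$f$-path in $K$. No edge contains more than two of its vertices. □

The next lemma is the threshold rounding of Korchemna et al. [13], applied to several sets at once.

**Lemma 3.** *Let $A,B\subseteq E$ be non-empty, let $\Delta>0$, and let $x:V\to\mathbb R_{\ge0}$ satisfy $x(P)\ge\Delta$ for every $e$-$f$-path $P$ with $e\in A$ and $f\in B$. Suppose that the support of $x$ is partitioned into sets $R_i$, and that there are numbers $C_i>0$ and $W\ge2$ with*
$$\rho^*(x\cdot\mathbf 1_{R_i})\le4C_i\qquad\text{and}\qquad x(v)\ge C_i/W\ \text{ for all }v\in R_i. \tag{1}$$
*Then a set of cost $O(\Delta^{-1}\log W\sum_iC_i)$ separating $A$ and $B$ can be computed in polynomial time.*

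*Proof.* Let $\delta(v)$ be the minimum of $x(P)-x(v)$ over all paths $P$ that start in an edge of $A$ and end in $v$. Then $\delta(v)\le\delta(u)+x(u)$ for adjacent $u,v$. For $0\le r<\Delta$, put
$$S_r=\{v:\delta(v)\le r<\delta(v)+x(v)\}.$$
Consider a path from an edge of $A$ to an edge of $B$. Its last vertex satisfies $\delta(v)+x(v)>r$, and the first vertex with this property belongs to $S_r$. Thus $S_r$ separates $A$ and $B$.

Fix $i$ and a fractional cover $z$ of $x\cdot\mathbf 1_{R_i}$ with $z(E)\le4C_i$. By (1), the values of $x$ on $R_i$ lie in $[C_i/W,4C_i]$. So $R_i$ splits into $O(\log W)$ classes $X$, on each of which $x$ takes values in an interval $[t,2t)$. The restriction of $z/t$ to the edges meeting $S_r\cap X$ covers $S_r\cap X$.

Vertices of $X$ in a common edge have $\delta$-values that differ by less than $2t$. Hence a fixed edge meets $S_r\cap X$ only for $r$ in an interval of length $4t$. It follows that
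$$\int_0^\Delta\rho^*(S_r\cap X)\,dr\le4z(E)\le16C_i .$$
Summing over all classes and all $i$ shows that some $S_r$ has the claimed cost. There are at most $2n+1$ different sets $S_r$ to try. □

## 4 The New Layered Relaxation

In this section and the next, we fix an integer $k\ge2$ and a tree decomposition $(T,\chi)$ of fractional width at most $w$, where $k\le w\le4n$. We assume that every node has at most three children and that the height is at most $h$, where $1\le h=O(\log n)$. Put $\ell=\lceil h/\log k\rceil$.

Let $V_p$ be the set of vertices that occur only in bags of $T_p$. If $q$ is a child of $p$, then $N(V_q)\subseteq\chi(p)$. If neither of $p,q$ is an ancestor of the other, then $E(V_p)\cap E(V_q)=\emptyset$.

We first describe a search for the bags that contain an unknown cut. A state $(p,b)$ expresses the guess that the part of the cut inside $V_p$ has cost at most $b$.

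**Definition 3 (Move).** *A state is a pair $(p,b)$ of a node and a number $b\ge1$. A move $m$ at $(p,b)$ consists of*

- *a downward path $\Pi$ from $p$ that has $\ell$ nodes, or has fewer nodes and ends in a leaf, and*
- *a set $Z_m$ of at most $2k+1$ nodes of $\Pi$ that includes the last node of $\Pi$.*

*Its successors are the following states, for each $z\in Z_m$ and each child $q\notin\Pi$ of $z$: the state $(q,b)$ if $z$ is the last node of $\Pi$, and the state $(q,b/2)$ if $z$ is not the last node and $b\ge2$.*

*We put $V_m=V_p$. A vertex of $V_m$ is frozen by $m$ if it lies neither in $\chi(Z_m)$ nor in $V_q$ for a successor $(q,\cdot)$.*

Since $N(V_q)\subseteq\chi(Z_m)$ for every successor $(q,\cdot)$, we have:

(F) Every connected subset of $V_m\setminus\chi(Z_m)$ either consists of frozen vertices or lies in $V_q$ for one successor $(q,\cdot)$.

Starting from the state $(\text{root},k)$, we unfold all moves and successors into a tree. From now on, states and moves are nodes of this tree, so copies reached by different histories are distinct. The moves at the initial state form *layer* 1. The moves at successors of moves in layer $j$ form layer $j+1$.

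**Definition 4 (Layered Relaxation).** *The layered relaxation has a variable pair $(d_m,y_m)$ for each move $m$, and the following linear constraints.*

1. *The pair $(d_m,y_m)$ is valid on $V_m$.*
2. *If $v$ is frozen by $m$, then $d_m(e,f)=0$ for all $e,f\in E(v)$.*
3. *For each successor of $m$, the pairs of the moves at this successor sum to $(d_m,y_m)$.*
4. *The sum $(d,y)$ of the pairs in layer 1 satisfies $y(E)\le k$.*

**Theorem 1.** *The layered relaxation has $D\le2\log k+1$ layers and size $\|H\|^{O(1)}$. For every $S\subseteq V$ with $\rho^*(S)\le k$, it has a solution with $d=d_S$.*

*Proof.* Passing to a successor either halves $b$ or descends $\ell$ levels in $T$. Along any history, the first happens at most $\log k$ times, and the second at most $h/\ell\le\log k$ times. This bounds $D$. A state has at most $6^\ell$ moves, and a move has at most $3\ell$ successors. The number of moves is therefore $2^{O(\ell D)}=2^{O(h+\log k)}=n^{O(1)}$.

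Now call a state $(p,b)$ *correct* if $\rho^*(S\cap V_p)\le b$. We show that every correct state has a move that freezes no vertex of $S$ and has only correct successors.

Construct $\Pi$ by always descending to a child $q$ that maximizes $\rho^*(S\cap V_q)$. Call a node *hanging* if it is not on $\Pi$ but its parent is. If $q$ hangs from a node other than the last one, then additivity gives $\rho^*(S\cap V_q)\le b/2$. Thus all successors will be correct, and $S\cap V_q\ne\emptyset$ implies $b\ge2$ for such a node $q$. By additivity again, at most $k$ hanging nodes $q$ satisfy $S\cap V_q\ne\emptyset$. We put their parents and the last node of $\Pi$ into $Z_m$. Then no vertex of $S$ in a set $V_q$ with hanging $q$ is frozen.

Every other vertex of $S\cap V_p$ occurs in the bags of a non-empty subpath of $\Pi$. If two such vertices share a bag, then both occur at the node of $\Pi$ nearest to that bag. So vertices with disjoint subpaths are non-adjacent, and at most $k$ of the subpaths are pairwise disjoint. As these are intervals of a path, some $k$ or fewer nodes meet all of them. We add these nodes to $Z_m$, which completes the move.

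The initial state is correct. Select such a move there, and recursively at every successor of a selected move. Give each selected move the pair $(d_S,y)$, where $y$ is an optimal fractional cover of $S$, and give all other moves the zero pair. All four constraints hold. □

## 5 Rounding the Layered Relaxation

We now turn a solution into lengths to which Lemma 3 applies with a value $W$ that depends only on $w$ and the accuracy.

**Lemma 4.** *Let $0<\varepsilon\le1/(10w)$. From a solution of the layered relaxation we can compute, in expected time polynomial in $\|H\|$ and $1/\varepsilon$, a function $x:V\to\mathbb R_{\ge0}$, a partition of its support into sets $R_i$, and numbers $C_i>0$ such that*

*(a) condition (1) holds for some $W=(w/\varepsilon)^{O(1)}$;*

*(b) $\sum_iC_i\le Dk$;*

*(c) $x(P)\ge d(e,f)-5\varepsilon k$ for all $e,f\in E$ and every $e$-$f$-path $P$.*

*Proof.* Put
$$M=\lceil2\varepsilon^{-2}\ln(2w^2/\varepsilon^2)\rceil,\qquad W=2w\bigl(1/\varepsilon+M(2k+1)\bigr).$$

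We describe a recursive procedure. A call receives a connected set $K$ and a *pool*. This is a set of moves $m$ from one layer, all with $K\subseteq V_m$, together with coefficients $a_m>0$. Let
$$(d_K,y_K)=\sum_ma_m(d_m,y_m),\qquad C=C_K=y_K(E(K)).$$
This pair is valid on $K$. The first call has $K=V$ and all moves of layer 1 with coefficient 1. If $C=0$, we set $x=0$ on $K$ and return. Otherwise we perform four steps.

*Step 1: splitting.* Apply Lemma 1(a) to the restriction of $y_K$ to $E(K)$. Let $Z_0$ be the resulting set of nodes, and put $R_0=K\cap\chi(Z_0)$. Then $\rho^*(R_0)\le w/\varepsilon$. By Lemma 2,
$$d_K(e,f)\le2\varepsilon C\quad\text{whenever there is an $e$-$f$-path in }K\setminus R_0. \tag{2}$$

*Step 2: sampling.* Let $c_m=y_m(E(K))$. Draw moves $m_1,\dots,m_M$ independently from the pool, choosing $m$ with probability $a_mc_m/C$. Put
$$(\bar d,\bar y)=\sum_{i=1}^M\frac{C}{Mc_{m_i}}(d_{m_i},y_{m_i}).$$
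This pair is valid on $K$, and $\bar y(E(K))=C$. Call a pair $e,f\in E(K)$ *accurate* if $\bar d(e,f)\ge d_K(e,f)-\varepsilon C$. We repeat the sampling until
$$\text{for all }u,v\in R_0\text{ there is an accurate pair }e\in E(u),\ f\in E(v). \tag{3}$$

Each attempt succeeds with probability at least $1/2$. Indeed, Lemma 2 gives $d_m(e,f)\le2c_m$ for $e,f\in E(K)$. So $\bar d(e,f)$ is the average of $M$ independent variables with values in $[0,2C]$ and mean $d_K(e,f)$. By Hoeffding's inequality, a fixed pair is inaccurate with probability at most $\exp(-M\varepsilon^2/2)\le\varepsilon^2/(2w^2)$.

Let $\mu$ be an optimal fractional cover of $R_0$. It is supported on $E(K)$ and has total weight at most $w/\varepsilon$. The expected $(\mu\times\mu)$-weight of the inaccurate pairs is thus at most $1/2$. With probability at least $1/2$, this weight is less than 1. Every set $E(u)\times E(v)$ with $u,v\in R_0$ has weight at least 1, so (3) follows.

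*Step 3: recursion.* Apply Lemma 1(b) to $Z_0\cup Z_{m_1}\cup\dots\cup Z_{m_M}$. Let $Z$ be the result, and put $R=K\cap\chi(Z)$. Then $R_0\subseteq R$ and $\rho^*(R)\le W$.

For each component $Q$ of $K\setminus R$, we form a pool by applying (F) to each sample $m_i$. If $Q$ is frozen by $m_i$, then $d_{m_i}$ vanishes on $E(Q)\times E(Q)$, and this sample contributes nothing. Otherwise $Q\subseteq V_q$ for a successor $(q,\cdot)$ of $m_i$. In that case the sample contributes all moves at this successor, each with coefficient $C/(Mc_{m_i})$. Coefficients of repeated moves are added. We call the procedure on $Q$ with this pool.

By constraint 3, we have $d_Q=\bar d$ on $E(Q)\times E(Q)$ and $y_Q\le\bar y$. The sets $E(Q)$ are disjoint subsets of $E(K)$, so
$$\sum_QC_Q\le C. \tag{4}$$

*Step 4: lengths.* For $v\in R$, put
$$x'(v)=\bar y(E(v))+5\varepsilon\sum_{Q:\,v\in N(Q)}C_Q,\qquad x(v)=y_K(E(v))+x'(v)+C/W .$$
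The set $R$, if non-empty, becomes one of the sets $R_i$, with $C_i=C$. This completes the procedure.

Each recursive call advances by one layer, so pools are empty after $D$ levels of recursion. Calls on the same level have disjoint sets $K$. Hence there are at most $(D+1)n$ calls. Each ratio $C_Q/C$ is a sum of at most $M$ quotients of sums of entries of the given solution, divided by $M$, so all numbers have polynomial length. This gives the runtime. Property (b) follows from (4), since the first call has $C\le k$.

For (a), note that $x\ge C/W$ on $R$. On $R$, each of the functions $y_K(E(v))$, $\bar y(E(v))$, and $C/W$ has a fractional cover of weight at most $C$. By Lemma 1(b) and (4), the remaining summand has a fractional cover of weight at most
$$5\varepsilon\sum_QC_Q\,\rho^*(N(Q)\cap R)\le10\varepsilon wC\le C.$$

For (c), we prove by induction from the deepest calls upwards that
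$$x(P)\ge d_K(e,f)-5\varepsilon C_K\quad\text{for every $e$-$f$-path $P$ in }K. \tag{5}$$
If $C=0$, then $d_K(e,f)=0$ by Lemma 2. So let $C>0$. We first show that
$$x'(P\cap R)+x(P\setminus R)\ge\bar d(e,f)\quad\text{for every $e$-$f$-path $P$ in $K$ that ends in }R. \tag{6}$$
Write $P=v_1,\dots,v_r$. Choose edges $g_0=e$, $g_r=f$, and $g_i\supseteq\{v_i,v_{i+1}\}$ for $0<i<r$. If $v_i\in R$, then $\bar d(g_{i-1},g_i)\le\bar y(E(v_i))$. A maximal segment $v_i,\dots,v_j$ outside $R$ lies in one component $Q$, and induction gives
$$\bar d(g_{i-1},g_j)=d_Q(g_{i-1},g_j)\le x(v_i)+\dots+x(v_j)+5\varepsilon C_Q .$$
The next vertex $v_{j+1}$ belongs to $R\cap N(Q)$, so $x'(v_{j+1})$ contains the term $5\varepsilon C_Q$. Different segments are followed by different vertices. The triangle inequality now yields (6).

We turn to (5). If $P$ avoids $R_0$, it follows from (2). Otherwise let $u$ and $v$ be the first and last vertices of $P$ in $R_0$. Let $e_1$ be an edge containing $u$ and its predecessor on $P$, or $e_1=e$ if there is no predecessor. Define $f_1\ni v$ symmetrically. By (2), both $d_K(e,e_1)$ and $d_K(f_1,f)$ are at most $2\varepsilon C$.

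If $u=v$, then $d_K(e_1,f_1)\le y_K(E(u))\le x(P)$. If $u\ne v$, choose an accurate pair $e_2\ni u$, $f_2\ni v$ by (3). Applying (6) to the subpath from $u$ to $v$, we get
$$d_K(e_1,f_1)\le y_K(E(u))+\bar d(e_2,f_2)+\varepsilon C+y_K(E(v))\le x(P)+\varepsilon C .$$
In both cases (5) holds. For the first call, it gives (c). □

**Theorem 2.** *Suppose we are given a solution of the layered relaxation, a number $0<\Delta\le1$, and non-empty sets $A,B\subseteq E$ with $d(e,f)\ge\Delta$ for all $e\in A$ and $f\in B$. Then we can compute, in expected time polynomial in $\|H\|$ and $1/\Delta$, a set separating $A$ and $B$ of cost*
$$O\Bigl(\frac k\Delta\,\min\{\log k\cdot\log(w/\Delta),\ \log n\}\Bigr).$$

*Proof.* Apply Lemma 4 with $\varepsilon=\Delta/(10w)$. Since $k\le w$, every path from an edge of $A$ to an edge of $B$ has length at least $\Delta/2$. Lemma 3 gives the first bound.

For the second, use the lengths $x(v)=y(E(v))+k/n$. By Lemma 2, all these paths have length at least $\Delta$. Condition (1) holds with $R_1=V$, $C_1=k$, and $W=n$, so Lemma 3 applies again. We return the cheaper set. □

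## 6 Applications to Cuts and Hypertree Decompositions

Decompositions are built from balanced cuts. To find the two sides of such a cut, we use the structure theorem of Arora, Rao, and Vazirani, as Feige, Hajiaghayi, and Lee [6] did for treewidth. We state it in terms of the Gram matrix of the unit vectors in the original formulation.

**Theorem 3 ([2, Theorem 1]).** *There is a constant $\beta_0>0$ with the following property. Let $d$ be a pseudometric on $J\ge2$ points with average distance at least $1/5$ such that the matrix $(1-d(i,j))_{i,j}$ is positive semidefinite. Then there are two sets of at least $\beta_0J$ points each whose distance is at least $\beta_0/\sqrt{\log J}$, and they can be found in randomized polynomial time.*

The output can be checked, so this algorithm may be repeated until it succeeds.

**Theorem 4.** *There are a constant $0<\beta<1$ and an expected polynomial-time algorithm for the following task. The input consists of $H$, an integer $k\ge2$, a tree decomposition with at most $n$ nodes and fractional width at most $w$, where $k\le w\le n$, and a probability distribution $\pi$ on $E$ with all $\pi(e)\le1/2$. The algorithm either correctly reports $\mathit{fhw}(H)>k$, or it returns a set $S$ of cost*
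$$O\bigl(k\sqrt{\log k}\,\min\{\log k\log w,\ \log n\}\bigr)$$
*such that $\pi(E(Q))\le1-\beta$ for every component $Q$ of $H-S$.*

*Proof.* Apply Lemma 1(c) and set up the layered relaxation. Add the linear constraints
$$d(e,f)\le1\ \text{ for all }e,f,\qquad\sum_{e,f}\pi(e)\pi(f)\,d(e,f)\ge\tfrac12,$$
and require the matrix $G=(1-d(e,f))_{e,f}$ to be positive semidefinite.

Suppose that $\mathit{fhw}(H)\le k$. Apply Lemma 1(a) with $\varepsilon=1/2$ to an optimal decomposition and the weights $\pi$. This gives a set $S$ of cost at most $k$ such that every class of the partition defining $d_S$ has $\pi$-weight at most $1/2$. Then $d_S$ satisfies the added constraints, and the program is feasible by Theorem 1.

Let $\eta=c/\sqrt{\log k}$, where the constant $0<c\le1/200$ is fixed below. The smallest eigenvalue of $G$ is a concave function on the polytope given by the linear constraints. By the ellipsoid method [10], we can therefore either establish infeasibility and reject, or find a solution of the linear constraints for which $G+\eta I$ is positive semidefinite. In the latter case, put $d'(e,f)=(1-\eta)d(e,f)+\eta$ for $e\ne f$. Then $d'$ is a metric with $d\le d'\le d+\eta$, and its matrix $(1-\eta)G+\eta I$ is positive semidefinite.

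Let $X=\{v:y(E(v))>\eta\}$, which has cost at most $k/\eta$. If every component $Q$ of $H-X$ has $\pi(E(Q))\le9/10$, we return $X$. Otherwise, let $K$ be a component with $\pi(E(K))>9/10$. Then $y(E(K))>\eta$, since otherwise Lemma 2 would bound the $\pi$-average of $d$ by $2\eta+2/10<1/2$.

Next, we reduce the number of points. Given $e\in E(K)$, grow a connected set $Q\subseteq K$ from a vertex of $e$, one vertex at a time, until $y(E(Q))>\eta$. At this moment $y(E(Q))\le2\eta$. By Lemma 2, the $d$-ball of radius $4\eta$ around $e$ contains $E(Q)$, so it has $y$-weight more than $\eta$. Choose a maximal set $L\subseteq E(K)$ with pairwise distances greater than $8\eta$. The balls around its members are disjoint, so $|L|\le k/\eta$. Fix a map $\varphi:E(K)\to L$ with $d(e,\varphi(e))\le8\eta$.

Take $\lfloor100|L|\,\pi(\varphi^{-1}(g))\rfloor$ copies of each $g\in L$, and let $J\le100k/\eta$ be the total number of copies. If each copy has weight $1/(100|L|)$, the copies account for all but at most $0.11$ of the weight of $\pi$. Their average distance under $d$, and hence under $d'$, is thus at least
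$$1/2-2\cdot0.11-16\eta\ge1/5.$$

Apply Theorem 3 to the copies with the distances $d'$. Let $A$ and $B$ consist of the edges that $\varphi$ maps to a point with a copy in the first and second resulting set, respectively. Then $\pi(A),\pi(B)\ge0.89\beta_0$, and for $e\in A$ and $f\in B$ we have
$$d(e,f)\ge\beta_0/\sqrt{\log J}-17\eta .$$
Since $\log J\le(2+\log(100/c))\log k$, the right-hand side is at least $\eta$ if $c$ is a sufficiently small constant.

Theorem 2 with $\Delta=\eta$ now gives a set $S$ of the claimed cost that separates $A$ and $B$. For each component $Q$ of $H-S$, the set $E(Q)$ is disjoint from $A$ or from $B$. We may therefore take $\beta=\min\{1/10,\,0.89\beta_0\}$. □

We can now prove our main result. The recursion in its proof is that of Robertson and Seymour [17], and the repeated improvement follows [13].

**Theorem 5.** *There is a randomized algorithm that, given a hypergraph $H$, computes in expected time $\|H\|^{O(1)}$ a tree decomposition of fractional width*
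$$O\bigl(\omega\sqrt{\log\omega}\,\min\{\log^2\omega,\ \log n\}\bigr).$$

*Proof.* We try $k=2,3,\dots$ and abandon the current value whenever Theorem 4 rejects. This never happens for $k=\omega$. For fixed $k$, suppose that we have a decomposition with at most $n$ nodes and fractional width at most $w$, where $k\le w\le n$. Let $\xi\ge k$ be the cost bound of Theorem 4, and put $r=(\xi+1)/\beta$. We construct a new decomposition of fractional width $O(\xi)$.

The construction is recursive. It receives a connected set $K$ with $\rho^*(N(K))\le r$, initially $K=V$. Choose $v\in K$ and an optimal fractional cover $\gamma$ of $X=N(K)\cup\{v\}$, so that $\gamma(E)\le r+1$. If $\gamma(E)\le r$, put $S=\emptyset$. Otherwise obtain $S$ from Theorem 4 with $\pi=\gamma/\gamma(E)$. This is allowed because $\gamma\le1$ and $r\ge2$. Create a node with bag $X\cup(S\cap K)$. Its children are obtained by recursing on the components $K'$ of $K\setminus(S\cup\{v\})$.

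Each set $N(K')$ is contained in this bag. In the first case $N(K')\subseteq X$, so $\rho^*(N(K'))\le r$. In the second case $K'$ lies in a component $Q$ of $H-S$, and $N(K')\subseteq S\cup(X\cap Q)$. Hence
$$\rho^*(N(K'))\le\xi+\gamma(E(Q))\le\xi+(1-\beta)(r+1)\le r. \tag{7}$$

By induction, the subtree built for $K$ uses only vertices of $K\cup N(K)$, contains $N(K)$ in its root bag, has a bag containing each edge of $E(K)$, and satisfies condition (ii). Every node removes a new vertex $v$, so there are at most $n$ nodes. The fractional width is at most $r+1+\xi$, and thus at most
$$w'=c'k\sqrt{\log k}\,\min\{\log k\log w,\ \log n\}$$
for a constant $c'\ge1$.

We start with a single bag and $w=n$. As long as $w'\le w/2$, we repeat the construction with the new decomposition and $w'$ in place of $w$. This stops after at most $\log n+1$ rounds. In the last round we have $w<2c'k\log^{3/2}k\,\log w$, which implies $\log w=O(\log k)$. The decomposition produced in that round has the claimed width. □

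The same cuts yield hypertree decompositions, by a recursion like that of Adler, Gottlob, and Grohe [1].

**Theorem 6.** *There is a randomized algorithm that, given a hypergraph $H$, computes in expected time $\|H\|^{O(1)}$ a hypertree decomposition of width*
$$O\bigl(\omega\log n\,\sqrt{\log\omega}\,\min\{\log^2\omega,\ \log n\}\bigr).$$

*Proof.* For $k=2,3,\dots$, first run the construction of Theorem 5. As before, we move to the next $k$ at any rejection. Use the resulting decomposition as input for Theorem 4, and cover each returned set $S$ greedily by a set $F_S$ of edges. Then $|F_S|\le\xi$ for some $\xi=O(k\log n\sqrt{\log k}\min\{\log^2k,\log n\})$ with $\xi\ge1$. Put $r=(\xi+1)/\beta$.

The recursion now receives a connected set $K$ and at most $r$ edges covering $N(K)$, initially $K=V$ and no edges. Add an edge meeting $K$, and call the resulting edge set $F$. If $|F|\le r$, put $S=F_S=\emptyset$. Otherwise obtain $S$ and $F_S$ from the uniform distribution on $F$. Create a node $p$ with
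$$\lambda(p)=F\cup F_S,\qquad\chi(p)=\bigcup\lambda(p)\cap(K\cup N(K)),$$
and recurse on the components $K'$ of $K\setminus\chi(p)$.

Again $N(K')\subseteq\chi(p)$. In the first case, $F$ covers $N(K')$. In the second, $K'$ lies in a component $Q$ of $H-S$. A vertex of $N(K')$ not covered by $F_S$ lies in $Q$ and in an edge of $F$. So $F_S\cup(F\cap E(Q))$ covers $N(K')$, and this set has at most $r$ edges by the calculation in (7).

Conditions (i) and (ii) follow as before, and (iii) holds by construction. Condition (iv) holds because $\chi(T_p)\subseteq K\cup N(K)$. The width is at most $r+1+\xi$. □

Theorem 6 approximates both hypertree-width and generalized hypertree-width within $O(\log n\cdot\log^{5/2}\omega)$. The ratio obtained in [13] is $O(\log^2n\cdot\log\omega)$, and the ratio of Theorem 6 is never asymptotically larger.

Finally, we return to the problem of [18]. For distinct non-adjacent vertices $s$ and $t$, let $\theta^*$ be the minimum cost of a set $S\subseteq V\setminus\{s,t\}$ that disconnects them. Then $\theta^*$ is at most the size $\theta_H(s,t)$ of a minimum $s$-$t$-edge-induced vertex-cut.

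**Corollary 1.** *Let $k=\max\{2,\lceil\theta^*\rceil\}$. In expected polynomial time we can compute an $s$-$t$-vertex-cut of cost $O(k\log k\log(k+\omega))$, and an $s$-$t$-edge-induced vertex-cut whose size is larger by a factor of at most $1+\ln n$.*

*Proof.* Compute a decomposition by Theorem 5 and apply Lemma 1(c). Add to the layered relaxation the constraints $d(e,f)\ge1$ for all $e\in E(s)$ and $f\in E(t)$. By Theorem 1, this program is feasible for the parameter $k$. We use the smallest parameter for which it is feasible, and we may choose $w$ with $\log w=O(\log(k+\omega))$.

Theorem 2 with $\Delta=1$ gives a set $S$ separating $E(s)$ and $E(t)$. The interior of every path from $s$ to $t$ is a path from an edge of $E(s)$ to an edge of $E(t)$. So $S\setminus\{s,t\}$ is an $s$-$t$-vertex-cut, and we cover it greedily. □

## 7 Conclusion

We have shown that fractional hypertree-width can be approximated in randomized polynomial time within a polylogarithm of the optimum. The ratio $O(\log^{5/2}\omega)$ has three sources: a factor $\sqrt{\log\omega}$ from balancing, a factor $\log\omega$ from the number of layers, and a factor $\log\omega$ from the scales within a layer. Improving the first would require progress on treewidth, while the other two are specific to hypergraphs and may be reducible.

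Two further questions remain open. Our algorithms are randomized, and we do not know whether the same bounds can be achieved deterministically. Moreover, the ratio in Corollary 1 depends on the width of the whole hypergraph. It would be interesting to find a ratio that depends only on the cost of the cut.
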